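# Self-Calibrating Blind Grasping: Joint Angles Locally Determine a Generic Three-Fingered Rolling Grasp up to Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind grasping controllers rely on a kinematic model of the hand, and regulate a virtual frame in place of the object. Here, the joint angles are shown to carry enough information to dispense with both. The setting is a hand with three three-joint fingers whose rigid, smooth fingertips roll on a rigid object. The finger kinematics are arbitrary unknown smooth maps, and all shapes are unknown. Four generic rank conditions are assumed, which exclude continuously symmetric objects such as a ball. Arbitrarily short joint trajectories then determine the true object motion, the contact points, and the kinematics and surfaces near the grasp, up to one unavoidable similarity transformation. For every $\beta\in(0,1)$, accuracy $O(\eta^{1-\beta})$ is obtained from $O(\eta^{-\beta})$ readings with errors of size $\eta$. A PID controller built on this reconstruction moves the true object slowly along any statically feasible path of such grasps, without slip and to any prescribed accuracy, with lengths measured in units of the initial grasp.

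## 1. Introduction

In-hand manipulation moves an object by means of the fingertips that hold it. When this is done without vision, three things are uncertain at once: the object, the contact locations, and the hand itself. The last of these is not a minor effect. Errors of up to 17.7 mm, about the size of a fingertip, have been measured on an uncalibrated dexterous hand [1].

Shaw-Cortez, Oetomo, Manzie and Choong [2] treat all three uncertainties as disturbances. Their controller uses joint measurements and an approximate hand model to regulate a virtual frame, which is computed from the fingertip positions. As they point out, rolling makes this frame differ from the object. Errors in the hand model add to the difference, and feedback on the virtual frame detects neither effect. This raises a basic question: if neither the hand nor the object is known, do the joint angles contain the true object motion at all?

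There is good reason to doubt it. At a given instant the encoders can only reveal which joint velocities are feasible. That information is compatible with every contact triangle, because an affine distortion of the triangle can be absorbed into the unknown Jacobians. Nevertheless, the answer is positive for generic three-fingered grasps. Rolling is nonholonomic, and the Lie brackets of the feasible motions identify how each finger would move if it were glued to the object. Comparing these motions between fingers recovers the Euclidean geometry.

### Related Work

Passivity-based blind grasping and the virtual frame were developed in [3–5]. Uncertain Jacobians were considered in [6] with object pose measurements, and in [2] without them. Later work enforces no-slip and workspace constraints [7] or treats compliant rolling [8], using a hand model and tactile sensors. Learned policies reorient objects by touch [9,10], but are trained on a model of the hand.

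Contact also provides geometric information. Tactile measurements of a moving contact reveal the curvature, pose or shape of an object [11–13]. Haidacher [14] locates contacts from joint measurements by using the velocity constraints of the grasp. These methods require known hand kinematics.

Conversely, closed-loop calibration identifies the parameters of a kinematic chain from joint readings when the loop is closed by a fixture of known type [15]. The closest result for hands is [1], which identifies Denavit–Hartenberg parameters from contacts between fingertips of known shape. Identifiability is examined there by linearization about a nominal model. Nonlinear realization theory [16] needs no parametric model, but determines the state only up to an arbitrary diffeomorphism, and so does not yield a pose.

In this paper the hand and the object are both unknown, and no nominal model or finite parameterization is used. The main contribution is Theorem 1, which shows that, under four rank conditions, joint trajectories locally determine the whole system up to similarity. It is a proprioceptive counterpart of structure from motion in vision [17], and is in the spirit of the proposal in [18] to infer space from sensorimotor data. Theorem 2 makes the reconstruction finite and robust to measurement errors. Theorem 3 uses it to control the true object pose along feasible paths, uniformly over compact families of systems.

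### Notation

The indices $i,j,k$ denote the three fingers in any order. A twist $V=(v,\omega)\in se(3)$ is also regarded as a $4\times4$ matrix, and $V[p]=v+\omega\times p$ is its velocity at the point $p$. The cross-product matrix of $b$ is $[b]_\times$, and $\mathsf e_a$ are the standard basis vectors. A similarity is a composition of a rigid motion, a scaling, and possibly a reflection. A hat denotes an estimate, and a superscript $0$ denotes a value at the initial grasp. Smooth means $C^\infty$. A family of systems with marked grasps is *compact* if all its data, with all their derivatives, depend continuously on a parameter in a compact metric space.

## 2. System Model

### 2.1 Hand-Object System

Consider three fingers with encoder readings $q_i\in\mathbb R^3$, and let $q=(q_1,q_2,q_3)$. The pose of fingertip $i$ is an unknown smooth function $g_i(q_i)\in SE(3)$. No serial structure is assumed, so linkages and coupled joints are allowed. The spatial Jacobian $J_i(q_i):\mathbb R^3\to se(3)$ is defined by $dg_i\,g_i^{-1}=J_i\,dq_i$, and $J_{jk}=[J_j\ \ J_k]$.

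The object has pose $g\in SE(3)$ and touches fingertip $i$ at the point $p_i$. Both bodies are rigid, and smooth near $p_i$. Let $\nu_i$ be the outward unit normal of the object, and let $S_i$ be its shape operator, that is, the derivative of this normal along the surface. The relative curvature $K_i$ is the sum of the shape operators of the object and the fingertip. The hand Jacobian is defined by $J_{h_i}w=(J_iw)[p_i]$.

**Assumption 1.** Each $J_{h_i}$ is invertible, each $K_i$ is positive definite, and the contact points are non-collinear.

Since $K_i>0$, the gap and the contact point at each finger depend smoothly on the relative pose. The three contact conditions are independent because each $J_{h_i}$ is invertible. Thus the grasps $z=(q,g)$ locally form a 12-dimensional manifold $\mathcal Z$. Define the following one-forms on $\mathcal Z$:

$$\vartheta=dg\,g^{-1},\qquad \varrho_i=J_i\,dq_i-\vartheta,\qquad s_i=\varrho_i[p_i]. \tag{1}$$

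These are the object twist, the relative twist, and the slip velocity, which lies in $\nu_i^\perp$. Let $\Omega_i$ be the angular part of $\varrho_i$, and let $\sigma_i=\nu_i\cdot\Omega_i$ be the spin rate. From

$$J_{h_i}\,dq_i=\vartheta[p_i]+s_i, \tag{2}$$

a tangent vector to $\mathcal Z$ is specified uniquely by arbitrary values of $\vartheta$ and of $s_i\in\nu_i^\perp$.

As in [2], the point contact with friction model is used, so the fingertips may roll and spin. The rolling motions are those tangent to the rank six distribution

$$D=\{s_1=s_2=s_3=0\}.$$

By (2) and non-collinearity, $dq$ is injective on $D$.

**Assumption 2.** The grasp satisfies the following rank conditions:

(a) $J_{jk}$ is invertible for each pair of fingers.

(b) The spin rates $\sigma_1,\sigma_2,\sigma_3$ are linearly independent on $D$.

(c) The three functionals $V\mapsto\nu_i\cdot V[p_i]$ are linearly independent.

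(d) No nonzero twist satisfies $\nu_i\cdot V[p_i]=0$ and $S_iV[p_i]=\omega\times\nu_i$ for all $i$.

**Remark 1.** Condition (a) says that the six joint screws of any two fingers are independent. Condition (c) is equivalent to $q:\mathcal Z\to\mathbb R^9$ being a submersion. Condition (d) fails if the object has a continuous symmetry, but holds for three flat faces with independent normals. Section 4.1 shows that Assumption 2 is generic.

Choose a constant matrix $B\in\mathbb R^{6\times9}$ such that, for $x=Bq$, the map $dx|_D$ is invertible. At a given grasp almost every $B$ has this property, so no model is needed to choose it. Let $X=(X_1,\dots,X_6)$ be the frame of $D$ dual to $dx$. Rolling motions satisfy

$$\dot z=X(z)\dot x, \tag{3}$$

and the solution of (3) is called the *lift* of the path $x(t)$.

The dynamics are only needed for control. They are [19]

$$M_h\ddot q+C_h\dot q=u+\tau_e-J_h^Tf,\qquad M_o\dot V+C_oV=Gf+w_e, \tag{4}$$

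where $V$ is the object twist, $f$ is the vector of contact forces, $J_h=\operatorname{diag}(J_{h_i})$, and $G^TV=(V[p_i])_i$.

**Assumption 3.** The inertia matrices are positive definite. All terms in (4), including the disturbances $\tau_e(q,\dot q)$ and $w_e(g)$, are smooth. The contacts roll as long as the forces required for rolling lie in the open friction cones. Initially the system is at rest and in equilibrium under a smooth holding torque $u_f(q)$, which may be constant.

Let $u=u_f(q)+B^Tu_m$. Projection of (4) onto the rolling directions gives

$$M(z)\ddot x=u_m+d(z,\dot x), \tag{5}$$

where $M>0$ and $d$ are smooth and unknown. The coefficient of $u_m$ is exactly the identity because $\dot q^TB^Tu_m=\dot x^Tu_m$. By (4), $f$ is a smooth function of $(z,\dot x,u_m)$. Its static value is $f_s(z)=f(z,0,-d(z,0))$.

### 2.2 Problem Formulation

#### Task Frame Definition

Applying one similarity to the hand and the object preserves rolling, and so leaves all joint paths unchanged. Poses must therefore be expressed in a frame defined by the grasp. The *grasp frame* at $z_0$ is the unique coordinate system, related to the palm coordinates by a similarity, in which

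$$p_1=0,\qquad p_2=\mathsf e_1,\qquad p_3\cdot\mathsf e_3=0,\qquad p_3\cdot\mathsf e_2>0,\qquad \det J_{h_1}>0 \tag{6}$$

at $z_0$. This frame is fixed to the palm. One known length and the physical sign of $\det J_{h_1}$ convert it to a right-handed metric frame. In this frame, the true displacements of the object and the fingertips are

$$\Delta=g\,(g^0)^{-1},\qquad \Delta_i(q_i)=g_i(q_i)\,(g_i^0)^{-1}.$$

#### Control Objective

A grasp is *admissible* if Assumptions 1 and 2 hold, $dx|_D$ is invertible, and $f_s$ lies in the open friction cones. A smooth command $\Delta_d:[0,1]\to SE(3)$, starting at the identity, is *feasible* if it is realized by a rolling path $z_d$ of admissible grasps from $z_0$. Admissibility is an open condition, so every sufficiently short command from an admissible grasp is feasible.

**Problem 1.** Using joint measurements only, and no model of the hand or object, determine $\Delta$, $\Delta_i$ and $p_i$. Given a feasible command, bring $\Delta$ to within a prescribed tolerance of $\Delta_d(1)$ without slip.

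## 3. Proposed Solution

### 3.1 Proposed Controller

For a reference $r(t)\in\mathbb R^6$ and error $e=x-r$, the control is

$$u=u_f(q)+B^Tu_m,\qquad u_m=-\gamma^2e-\kappa\gamma^3\int_0^te\,dt-\gamma\dot e, \tag{7}$$

with gains $\gamma,\kappa>0$. As in [2], this is a high-gain PID law added to a holding torque, but it contains no Jacobian. The reference alternates between probing and moving the object.

A *probe* is defined as follows. Fix $\alpha>0$ and a list $I$ of six pairs $(a,b)$ with $1\le a<b\le6$. Given $\tau,y,y',y''\in\mathbb R^6$, the reference first runs around six rectangles. The rectangle for the $l$th pair has the successive sides

$$\alpha\mathsf e_a,\quad \tau_l\mathsf e_b,\quad -\alpha\mathsf e_a,\quad -\tau_l\mathsf e_b.$$

The reference then follows three straight segments with increments $y,y',y''$. The encoders are read and the whole path is retraced, which returns the lift to its starting grasp.

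Let $\chi=(\tau,y)\in\mathbb R^{12}$. For the exact lift, let $E(\chi)$ be the grasp reached after the segment $y$, and let

$$F(\chi,y',y'')\in\mathbb R^9$$

be the final encoder reading.

The command is divided into $N$ equal parameter intervals, and stage $n$ consists of three operations.

1. For each $I$, run the probes on a grid of spacing $h$ in $[-\delta,\delta]^{24}$.

2. Compute $\hat X$, $\hat\vartheta$ and $\hat p_i$ as functions of $\chi$, in the current grasp frame, by the method of Sections 3.2 and 3.3.

3. Advance the reference over $\lambda\in[n/N,(n+1)/N]$ by solving, from $\hat\chi=0$,

$$\frac{d\hat\chi}{d\lambda}=\hat X(\hat\chi)\frac{dr}{d\lambda},\qquad (\hat\vartheta\hat X)(\hat\chi)\frac{dr}{d\lambda}=\hat\Lambda_n^{-1}\,\frac{d\Delta_d}{d\lambda}\Delta_d^{-1}\,\hat\Lambda_n. \tag{8}$$

Here $\hat\Lambda_n$ estimates the change of coordinates from the current grasp frame to the initial one, and $\hat\Lambda_0$ is the identity. It is updated by composing with the orientation-preserving similarity that (6) assigns to the final points $\hat p_i(\hat\chi)$. Each piece of the reference is traversed in time $t_p$, with a fixed smooth profile whose derivatives vanish at both ends.

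### 3.2 Identifiability Analysis

The analysis in this section is purely kinematic. Let $\Theta_i=\{a\cdot s_i:a\perp\nu_i\}$ be the plane of constraints at contact $i$. Then $\Theta=\Theta_1\oplus\Theta_2\oplus\Theta_3$ is the annihilator of $D$. Define

$$\mathcal L:\Theta\to\Lambda^2D^*,\qquad \mathcal L\theta(X_a,X_b)=d\theta(X_a,X_b)=-\theta([X_a,X_b]).$$

The map $\mathcal L$ depends only on $D$. Also define

$$\mathcal C_i=\{Y\in\ker s_i:\ d\theta(Y,Y')=0\text{ for all }Y'\in\ker s_i\text{ and all sections }\theta\text{ of }\Theta_i\},$$

which depends only on $\Theta_i$. Let $U_i\subset D^*$ be the span of the components of $\Omega_i$.

The first lemma expresses the classical nonholonomy of rolling [20,21] in a form that allows spin.

**Lemma 1.** Under Assumption 1, $\dim U_i=3$ and

$$\mathcal L\Theta_i=\sigma_i\wedge U_i,\qquad \mathcal C_i=\ker\varrho_i.$$

The annihilator of $U_i$ in $D$ is $\mathcal C_i\cap D$. The restriction of $dq_i$ to this subspace has an inverse $\iota_i:\mathbb R^3\to D$, and

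$$\vartheta\,\iota_i=J_i. \tag{9}$$

*Proof.* By (2), a rolling motion in which the object rotates about $p_i$ with angular velocity $\omega$ has $dq_i=0$ and $\Omega_i=-\omega$. Hence $\dim U_i=3$.

Drop the index $i$, and express vectors in the object frame. Let $\xi$ and $\zeta$ be the contact point in object and fingertip coordinates. Let $R$ be the relative rotation, so that $dR=[\Omega]_\times R$. Differentiating the coincidence of the two points gives $s=d\xi-R\,d\zeta$. On $\ker s$, differentiating the opposition of the two normals gives the contact equation of [11]:

$$R\,d\zeta=d\xi=K^{-1}(\Omega\times\nu). \tag{10}$$

For $Y,Y'\in\ker s$, it follows that

$$ds(Y,Y')=-\Omega(Y)\times d\xi(Y')+\Omega(Y')\times d\xi(Y).$$

For vectors $a,t\perp\nu$, one has $a\cdot(\Omega\times t)=\sigma\,(a\times\nu)\cdot t$. Thus, on $\ker s$,

$$d(a\cdot s)=-\sigma\wedge(b\cdot\Omega),\qquad b=\nu\times K^{-1}(a\times\nu). \tag{11}$$

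The map $a\mapsto b$ is a bijection of $\nu^\perp$, which proves the formula for $\mathcal L\Theta_i$. Since the components of $\Omega$ are independent, the common kernel of the forms (11) in $\ker s$ is given by $\Omega=0$. The conditions $s=0$ and $\Omega=0$ together mean $\varrho=0$. This identifies both $\mathcal C_i$ and the annihilator of $U_i$.

Finally, by (2), the vector in $D$ with $\vartheta=J_iw$ has $dq_i=w$, and hence $\varrho_i=0$. This vector is $\iota_iw$. ∎

Thus $\iota_iw$ is the motion in which the object moves rigidly with fingertip $i$. Note that the unknown curvature $K_i$ has disappeared from the statement.

The encoders will only reveal the sum $\Theta$. The next lemma is the key step, and shows that this sum can be split into contacts in only one way.

**Lemma 2.** Under Assumptions 1, 2(a) and 2(b), $\mathcal L$ is injective, and the following hold.

(i) The only planes in $\Theta$ on which $\mathcal L\theta\wedge\mathcal L\theta$ vanishes identically are $\Theta_1,\Theta_2,\Theta_3$.

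(ii) If $\phi:\Theta_i\to\Theta_j\oplus\Theta_k$ is linear and $\mathcal L\theta\wedge\mathcal L\phi(\theta)=0$ for all $\theta\in\Theta_i$, then $\phi=0$.

*Proof.* By (9) and Assumption 2(a), the spaces $\mathcal C_i\cap D$ are pairwise complementary in $D$. Their annihilators $U_i$ are therefore pairwise complementary in $D^*$. Choose coordinates $D^*=\mathbb R^3\oplus\mathbb R^3$ such that

$$U_1=\{(a,0)\},\qquad U_2=\{(0,a)\},\qquad U_3=\{(a,a)\}.$$

Let $\bar\sigma_i\in\mathbb R^3$ represent $\sigma_i\in U_i$. By Assumption 2(b), these three vectors are not all parallel. Their common orthogonal complement $Z$ thus has dimension at most one.

Let $W_i=\sigma_i\wedge U_i$. A sum $w=w_1+w_2+w_3$ with $w_i\in W_i$ has the skew-symmetric matrix

$$\begin{bmatrix}[b_1+b_3]_\times&[b_3]_\times\\ [b_3]_\times&[b_2+b_3]_\times\end{bmatrix},\qquad b_i\perp\bar\sigma_i. \tag{12}$$

This matrix determines each $b_i$. The sum of the $W_i$ is therefore direct and six-dimensional, so $\mathcal L$ is injective.

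The condition $w\wedge w=0$ means that (12) has rank at most two. It holds on each $W_i$. Conversely, suppose that it holds for $w$. If $b_3=0$, then $b_1=0$ or $b_2=0$, so $w\in W_1\cup W_2$.

If $b_3\ne0$, each block row of (12) has a nonzero left kernel, which must be $\mathbb Rb_3$. Hence $b_i=c_ib$ for a common unit vector $b$. The matrix is then a Kronecker product with $[b]_\times$, and has rank two exactly when

$$c_1c_2+c_1c_3+c_2c_3=0. \tag{13}$$

Either $c_1=c_2=0$ and $w\in W_3$, or all $c_i$ are nonzero and $b\in Z$. In the latter case, $w$ lies on the nondegenerate cone (13) in a fixed three-dimensional space. A plane other than the $W_i$ meets this cone and the $W_i$ in finitely many lines. This proves (i).

For (ii), relabel the fingers so that $i=1$. Let $w\in W_1$ correspond to $b_1\neq0$, and let $w'\in W_2\oplus W_3$ correspond to $b_2,b_3$. Then $w\wedge w'=0$ exactly when the matrix of $w'$ vanishes as a bilinear form on the kernel $\mathbb Rb_1\oplus\mathbb R^3$ of $w$. This gives $b_2+b_3=0$ and $b_1\times b_3=0$. If $w'\ne0$, it follows that $b_1\in Z$. Thus $\phi$ vanishes outside a line, and hence everywhere. ∎

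The next two lemmas show that the probes reveal $\mathcal Z$ and $D$. The first uses the idea, found in [14], that feasible joint velocities locate the contacts of a known hand. Here the hand model appears only in the proof.

**Lemma 3.** Under Assumptions 1, 2(a) and 2(d), the map $\Phi=(q,X_1q,\dots,X_6q):\mathcal Z\to\mathbb R^{63}$ is an immersion.

*Proof.* Two point velocities belong to a rigid motion exactly when they preserve the distance between the points. The projection of $dq(D)$ onto fingers $j$ and $k$ is therefore the hyperplane

$$(p_j-p_k)\cdot(J_jw_j-J_kw_k)[p_j]=0. \tag{14}$$

By Assumption 2(a), the map $(w_j,w_k)\mapsto J_jw_j-J_kw_k$ is invertible. It takes (14) to the hyperplane of twists whose coefficients are the Plücker coordinates of the line $p_jp_k$. The three lines, and hence their intersections $p_i$, are thus smooth functions of $\Phi$.

Let $d\Phi(Y)=0$ and $V=\vartheta(Y)$. Along $Y$, the fingertips and contact points are stationary to first order, and so are the normals. The contact point moves relative to the object with velocity $-V[p_i]$. Consequently,

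$$\nu_i\cdot V[p_i]=0,\qquad 0=d\nu_i(Y)=\omega\times\nu_i-S_iV[p_i].$$

Assumption 2(d) gives $V=0$, and hence $Y=0$. ∎

**Lemma 4.** Under Assumptions 1 and 2, for some $I$ and all sufficiently small $\alpha>0$, the map $E$ is a chart centered at $z_0$. In this chart, $F$ determines $q$ and $X$.

*Proof.* Since $\mathcal L$ is injective, the brackets $[X_a,X_b]$ span $T\mathcal Z/D$. Choose $I$ so that its six brackets form a basis at $z_0$. For $\tau=0$ each rectangle retraces itself, so $E(0)=z_0$. At this point,

$$\partial_{y_a}E=X_a,\qquad \partial_{\tau_l}E=\alpha[X_a,X_b]+O(\alpha^2),$$

where $(a,b)$ in the second formula is the $l$th pair. Thus $E$ is a chart for small $\alpha$. Evaluation at $y'=y''=0$ gives

$$\Phi\circ E=(F,\partial_{y''}F),\qquad d(\Phi\circ E)\,X_a=\partial_{y'_a}(F,\partial_{y''}F). \tag{15}$$

By Lemma 3, the second equation determines $X_a$ uniquely. ∎

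It remains to extract Euclidean geometry from $q$ and $D$.

**Lemma 5.** Under Assumptions 1 and 2, the functions $q$ and the distribution $D$ determine $\vartheta$, $J_i$, $p_i$, $\Delta$ and $\Delta_i$ near $z_0$, in the grasp frame. Once the planes $\Theta_i$ are known, only Assumptions 1, 2(a) and 2(c) are needed.

*Proof.* The proof is a construction in four steps.

*Step 1: separation of the contacts.* Lemma 2 gives the planes $\Theta_i$ up to their order, and hence the spaces $\mathcal C_i$. On $\mathcal T_i=\mathcal C_j\cap\mathcal C_k$ one has $\vartheta=J_j\,dq_j=J_k\,dq_k$. By Assumption 2(a),

$$\mathcal T_i=\{\vartheta=0,\ dq_j=dq_k=0\}.$$

This is the plane of motions in which finger $i$ alone slides on a stationary object. The finger that moves along $\mathcal T_i$ identifies the label $i$, so the maps $\iota_i$ are known. Moreover, $\ker\vartheta=\mathcal T_1\oplus\mathcal T_2\oplus\mathcal T_3$. Hence the projection $\pi:T\mathcal Z\to D$ along $\ker\vartheta$ is known.

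*Step 2: a common basis of twists.* Let $\iota_{jk}=[\iota_j\ \ \iota_k]$. By (9),

$$\iota_{jk}^{-1}\iota_i=J_{jk}(q_j,q_k)^{-1}J_i(q_i). \tag{16}$$

The left side is known, and the two factors on the right depend on different joints. By Assumption 2(c), $q$ has a local right inverse $\mathsf z(q)$ through $z_0$. It can be obtained by restricting $q$ to the orthogonal complement of $\ker dq(z_0)$ in the chart.

Put $\tilde J_i=(J_{12}^0)^{-1}J_i$ and $\tilde\vartheta=(J_{12}^0)^{-1}\vartheta$. Freezing $q_j$ and $q_k$ in (16) gives

$$\tilde J_i(q_i)=(\iota_{12}^0)^{-1}\iota_{jk}^0\;(\iota_{jk}^{-1}\iota_i)\big(\mathsf z(q_i,q_j^0,q_k^0)\big),\qquad \tilde\vartheta=[\tilde J_1\ \ \tilde J_2]\,\iota_{12}^{-1}\pi. \tag{17}$$

All twists are now known in one constant, but still unknown, basis of $se(3)$.

*Step 3: the Euclidean structure.* Differentiation of $\vartheta=dg\,g^{-1}$ gives the Maurer–Cartan equation

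$$d\vartheta(X_a,X_b)=[\vartheta X_a,\vartheta X_b].$$

Hence $d\tilde\vartheta$ at $z_0$ determines the Lie bracket of $se(3)$ in the unknown basis. The bracket determines the form

$$\langle V,V'\rangle=-\tfrac14\operatorname{tr}(\operatorname{ad}_V\operatorname{ad}_{V'})=\omega\cdot\omega'.$$

By (2), the space $\tilde\vartheta(D\cap\ker dq_j\cap\ker dq_k)$ at $z_0$ consists of the rotations about the line $p_jp_k$. Let $R_{jk}$ span it. Orthonormalize $R_{12},R_{13}$ with respect to $\langle\cdot,\cdot\rangle$ to obtain $A_1,A_2$, and set

$$A_3=[A_1,A_2],\qquad P_3=\frac{R_{23}-\langle R_{23},A_1\rangle A_1}{\langle R_{23},A_2\rangle}-A_2,$$

$$P_1=[A_2,P_3],\qquad P_2=[P_3,A_1].$$

For one of the four choices of sign of $R_{12},R_{13}$, the grasp frame has $A_1=(0,\mathsf e_1)$ and $A_2=(0,\mathsf e_2)$. In that frame,

$$R_{23}=(\omega_2\mathsf e_3,\ \omega_1\mathsf e_1+\omega_2\mathsf e_2),\qquad\omega_2\ne0.$$

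It follows that $P_l=(\mathsf e_l,0)$ and $A_l=(0,\mathsf e_l)$ for $l=1,2,3$, which is the standard basis. The other three choices give the standard bases of the frames in which the second axis, the third axis, or both are reversed.

*Step 4: integration.* In each of these four frames, $\vartheta$ and $J_i$ are now known. By (2), $p_i$ is the unique point at which all twists in $\vartheta(D\cap\ker dq_i)$ have zero velocity. The two inequalities in (6) then select the grasp frame. Finally, the equations

$$d\Delta=\vartheta\,\Delta,\qquad d\Delta_i=(J_i\,dq_i)\,\Delta_i$$

are integrated from the identity along rays of the chart. ∎

The main result can now be stated. Note that the second system below need not be generic, or close to the first.

**Theorem 1.** *Let a hand-object system satisfy Assumptions 1 and 2 at $z_0$, and let a second, primed system satisfy Assumption 1 at $z_0'$. Suppose that every sufficiently short joint path produced by rolling from $z_0$ is also produced by rolling from $z_0'$. Then there is a similarity $\Lambda$ such that, in the respective palm coordinates:*

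*(i) $\Delta_i'(q_i)=\Lambda\Delta_i(q_i)\Lambda^{-1}$ for all $q_i$ near $q_i^0$;*

*(ii) $\Delta'=\Lambda\Delta\Lambda^{-1}$ and $p_i'=\Lambda p_i$ along all sufficiently short rolling motions with the same joint path;*

*(iii) near the initial contacts, $\Lambda$ maps the fingertip and object surfaces of the first system onto those of the second.*

*Conversely, systems related by a similarity have the same joint paths.*

*Proof.* At the initial grasps, $dq(D)\subset dq'(D')$, and both spaces have dimension six. The same $B$ can therefore be used for both systems. For sufficiently small probes, the hypothesis gives $F'=F$.

By (15), $\Phi'\circ E'=\Phi\circ E$. This map is an immersion, so $E'$ is also a chart. Identify the two grasp manifolds through these charts. Then (15) gives $q'=q$ and $X'=X$, and hence $\Theta'=\Theta$ and $\mathcal L'=\mathcal L$.

By Lemma 1 for the second system, $\mathcal L\theta\wedge\mathcal L\theta$ vanishes on each $\Theta_i'$. By Lemma 2 for the first system, $\Theta_i'=\Theta_{m(i)}$ for a permutation $m$, which is locally constant by continuity. Thus $\mathcal C_i'=\mathcal C_{m(i)}$. The space $\mathcal C_j'\cap\mathcal C_k'=\mathcal T_{m(i)}$ contains the sliding motions of finger $i$ in the second system. These change $q_i$ alone, so $m(i)=i$.

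The spaces $\mathcal C_i'\cap D$ are therefore pairwise complementary, and by (9) the second system satisfies Assumption 2(a). It satisfies Assumption 2(c) because $q$ is a submersion. The construction of Lemma 5 thus applies to both systems, and returns the same functions in their respective grasp frames. Taking $\Lambda$ to be the similarity between these frames proves (i) and (ii).

The points $\Delta^{-1}p_i$ and $\Delta_i^{-1}p_i$ lie on the object and the fingertip in their initial placements. By (10), both maps are submersions onto these surfaces, so they cover neighborhoods of the initial contacts. This proves (iii). The converse holds because a similarity preserves contact and the condition $s_i=0$. ∎

### 3.3 Robustness Analysis

The construction above differentiates exact data. The next theorem shows that finitely many inexact readings suffice, with an error that is almost linear in the measurement error.

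**Theorem 2.** *Consider a compact family of systems that satisfy Assumptions 1 and 2, with $dx|_D$ invertible for a common $B$. Let $\beta\in(0,1)$, and fix $\alpha$ and then $\delta$ sufficiently small. For all sufficiently small $\eta>0$, there is an estimator that uses $O(\eta^{-\beta})$ probe readings, each with an arbitrary error of at most $\eta$, and returns $X$, $\vartheta$, $J_i$, $p_i$, $\Delta$ and $\Delta_i$ with error $O(\eta^{1-\beta})$. The error is measured in the grasp frame, in the $C^1$ norm on a fixed ball in a chart $E$. The estimator and the constants are the same for the whole family.*

*Proof.* First, the constructions of Lemmas 4 and 5 are extended to perturbed data. Apart from the splitting of $\Theta$, their pointwise operations are arithmetic, normalizations, linear systems of full column rank, and kernels of known dimension. The linear systems are solved by least squares. Each kernel is replaced by the span of the corresponding number of least right singular vectors. These operations are smooth near exact data, and the choices of labels and signs are locally constant.

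For the splitting, use the Euclidean metric of the chart, and define on the Grassmannian of planes $\Pi\subset\Theta$ the function

$$Q(\Pi)=\int_{\theta\in\Pi,\ |\theta|=1}|\mathcal L\theta\wedge\mathcal L\theta|^2.$$

By Lemma 2(i), its zeros for exact data are the three planes $\Theta_i$. Along the curve of planes $\{\theta+t\phi(\theta):\theta\in\Theta_i\}$,

$$Q=4t^2\int|\mathcal L\theta\wedge\mathcal L\phi(\theta)|^2+O(t^3).$$

By Lemma 2(ii), these zeros are nondegenerate minima. Away from them, $Q$ has a positive lower bound. For slightly perturbed data, the three lowest local minima are therefore close to the $\Theta_i$, and depend smoothly on the data by the implicit function theorem. They are used in place of the $\Theta_i$.

The remaining operations are finitely many differentiations, the inversion and composition in (17), and the integration of linear differential equations. After shrinking the domain, each is locally Lipschitz from $C^{l+1}$ to $C^l$ for $l\geq1$. Hence, for some fixed integer $m\ge2$, the whole reconstruction is Lipschitz from a $C^m$ neighborhood of $F$ to $C^1$.

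Next, sample $F$ on a grid of spacing $h$. Interpolate locally by polynomials of degree $\ell-1$ in each variable, and join them with a smooth partition of unity at scale $h$. For $\ell>m$, Taylor's theorem gives

$$\|\hat F-F\|_{C^m}\le C(h^\ell+\eta)h^{-m}.$$

Take $h$ of order $\eta^{1/\ell}$, with $\ell\ge\max(m,24)/\beta$. The error is then $O(\eta^{1-\beta})$, and the number of readings is $O(h^{-24})=O(\eta^{-\beta})$.

Finally, choose the list $I$ that maximizes the estimated least singular value of $d(\Phi\circ E)(0)$. By Lemma 4 and compactness, the true maximum is at least some $c>0$ on the family. For small $\eta$, the true value for the chosen list is at least $c/2$. The pairs of a system and a list with this property form a compact set, so all neighborhoods and constants above can be chosen uniformly. ∎

### 3.4 Stability Analysis

It remains to show that the probes and the commanded motion can be executed by the torque-controlled hand. The following lemma uses the standard Lyapunov method for slowly varying systems [22]. Distances between grasps are measured in $\mathbb R^9\times\mathbb R^{4\times4}$.

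**Lemma 6.** Suppose Assumption 3 holds, and let $\mathcal K$ be a compact set of admissible grasps. Fix $\kappa$ sufficiently small and then $\gamma$ sufficiently large. For all $L,\eta>0$ there is a $\bar v>0$ with the following property. Let $r$ be a $C^2$ reference with $r(0)=x(0)$, $\dot r(0)=0$, and

$$|\dot r|+|\ddot r|\le\bar v,\qquad \int(|\dot r|+|\ddot r|)\,dt\le L,$$

whose lift $\bar z$ stays in $\mathcal K$. Then under (7) the contacts neither slip nor separate, and $|z-\bar z|\le\eta$. If $r$ is eventually constant, $z$ converges and $\dot z\to0$. The choices are uniform over compact families.

*Proof.* Work in a compact admissible neighborhood of $\mathcal K$. Let

$$\tilde d=d(z,0)-\kappa\gamma^3\int_0^te\,dt,\qquad w=(e,\dot e,\tilde d).$$

By Assumption 3, $w(0)=0$. From (3), (5) and (7), for bounded $w$ and $\dot r$,

$$\dot w=A(z)w+O(|w|^2+|\dot r|+|\ddot r|).$$

Let $H_1=\partial_{\dot x}d(z,0)$ and $H_2=\partial_zd(z,0)X$. The eigenvalues of $A(z)$ are $\gamma\mu$, where

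$$\det\!\big(M\mu^3+(1-H_1/\gamma)\mu^2+(1-H_2/\gamma^2)\mu+\kappa\big)=0$$

and scalars denote multiples of the identity. As $\gamma\to\infty$, this determinant tends to the product of the polynomials $m\mu^3+\mu^2+\mu+\kappa$ over the eigenvalues $m$ of $M$. These are Hurwitz when $\kappa m<1$. Thus $A(z)$ is Hurwitz for the stated gains.

Let $P(z)$ be the smooth solution of $A^TP+PA=-1$, and let $\mathcal V=(w^TPw)^{1/2}$. Since $\dot P=O(|w|+|\dot r|)$, the inequality

$$\dot{\mathcal V}\le-c\mathcal V+C(|\dot r|+|\ddot r|)$$

holds almost everywhere while $w$ and $\bar v$ are small. Consequently $w$ remains small, with $\sup|w|\le C\bar v$ and $\int|w|\,dt\le CL$.

A small error in $x$ does not by itself bound the nonholonomic drift. To bound it, let $\tilde z$ be the grasp reached from $z$ by lifting the straight segment $-e$. Then $|\tilde z-z|=O(|e|)$, and differentiation gives

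$$\dot{\tilde z}=X(\tilde z)\dot r+O\big(|e|(|\dot e|+|\dot r|)\big).$$

Gronwall's inequality yields $|z-\bar z|\le C(1+L)\exp(CL)\,\bar v$. For small $\bar v$, this is at most $\eta$ and keeps $z$ in the chosen neighborhood.

Also, $u_m+d(z,0)=O(|w|)$ and $\dot x=O(\bar v)$, so $f-f_s(z)=O(\bar v)$. The forces therefore stay in the open friction cones. Once $r$ is constant, $w$ decays exponentially, so $\dot z$ does too and $z$ converges. ∎

**Theorem 3.** *Consider a compact family of systems satisfying Assumption 3, together with feasible commands and a common $B$. For every $\varepsilon>0$, there is one choice of the parameters of the proposed controller such that, for every member of the family:*

*(i) the contacts never slip or separate;*

*(ii) the grasp stays within $\varepsilon$ of the path $z_d$;*

*(iii) the system converges to rest, and the true object displacement satisfies $\lim_{t\to\infty}|\Delta(t)-\Delta_d(1)|\le\varepsilon$.*

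*Proof.* Choose $\varepsilon_0\le\varepsilon$ so that the closed $\varepsilon_0$-neighborhoods of the paths $z_d$ are admissible. The grasps in them form a compact family. Fix $\kappa$ and $\gamma$ by Lemma 6. Fix $\alpha$ and $\delta$ as in Theorem 2, and small enough that a probe moves the lift by less than $\varepsilon_0/4$. The estimates of Theorem 2 then cover a ball of some uniform radius $\varepsilon_1$ about each base grasp. Choose $N$ so that each of the $N$ arcs of $z_d$ has diameter less than $\varepsilon_1/4$.

Let $\bar z$ be the lift of the reference, with value $\bar z_n$ at the start of stage $n$. Let $\Lambda_n$ be the true change of coordinates from the grasp frame at $\bar z_n$ to the initial one. It preserves orientation, since $\det J_{h_1}$ cannot change sign. Define

$$a_n=|\bar z_n-z_d(n/N)|+|\hat\Lambda_n-\Lambda_n|,\qquad a_0=0.$$

Suppose that all readings differ from $q(\bar z)$ by at most $\eta$. Every probe in stage $n$ starts and ends at $\bar z_n$. Theorem 2, with $\beta=1/2$ and the corresponding $h$, therefore gives estimates with error $O(\eta^{1/2})$.

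The path $z_d$ solves (8) with the hats removed. By Gronwall's inequality, $E(\hat\chi)$ stays within $C(a_n+\eta^{1/2})$ of $z_d$. The lift $\bar z$ is driven by the same reference as $\hat\chi$, with $X$ in place of $\hat X$. It therefore stays within $C\eta^{1/2}$ of $E(\hat\chi)$. Since the grasp frame depends smoothly on the contact points,

$$a_{n+1}\le C(a_n+\eta^{1/2}).$$

As $N$ is fixed, all these errors are $O(\eta^{1/2})$. Fix $\eta<\varepsilon_0/2$ so small that the moves remain in their charts and within $\varepsilon_0/4$ of $z_d$. Decrease it if necessary, so that every grasp within $\eta$ of $\bar z_N$ satisfies $|\Delta-\Delta_d(1)|\le\varepsilon$.

The reference now consists of a bounded number of pieces with uniformly bounded $C^2$ norms. For $t_p\ge1$, it satisfies the bounds of Lemma 6 with a fixed $L$ and with $\bar v=O(1/t_p)$. Choose $t_p$ large enough for that lemma to apply. The lemma then supplies the assumed accuracy of the readings by induction over the stages, because the reference up to the end of each set of probes depends only on earlier stages. It also gives (i), the bound $|z-\bar z|\le\eta$, and convergence to rest. Claims (ii) and (iii) follow. ∎

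**Remark 2.** Theorem 3 is semi-global in the sense that the family may be any compact one, and does not shrink with $\varepsilon$. Slip is excluded by a condition on static forces only. The theorem makes no claim of efficiency, since the motion is slow and the constants in Theorem 2 may be very large.

### 3.5 Extension to the Whole Workspace

For arbitrary smooth kinematics, a local experiment can only give local information. For conventional fingers it calibrates the entire hand.

**Corollary 1.** *Suppose that each finger is a serial chain of three revolute joints, whose encoders measure the joint angles up to unknown offsets. Then the estimate of $\Delta_i$ in Theorem 2 extends to the whole joint range, with the same order of error. If both hands in Theorem 1 are of this type, conclusion (i) holds for all $q_i$.*

*Proof.* The product of exponentials formula [19] gives

$$\Delta_i(q_i)=\prod_{l=1}^3\exp\!\big((q_{il}-q_{il}^0)J_i^0\mathsf e_l\big).$$

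The right side depends only on $q_i^0$ and $J_i^0$, and does so smoothly. ∎

**Remark 3.** Once the kinematics are known, (14) recovers the contact points from $dq(D)$, and (2) then gives the object twist. This requires only Assumptions 1 and 2(a). Thus one generic object suffices for calibration, after which the motion of symmetric objects, including a ball, is also determined.

## 4. Results

This section examines the assumptions on two analytical examples. No simulation or hardware results are reported.

### 4.1 Tripod Grasp

Let $d_1,d_2,d_3$ be horizontal unit vectors at $120^\circ$, and let $n_i=\mathsf e_3\times d_i$. Finger $i$ has a vertical abduction axis through $b\,d_i$, followed by two flexion axes parallel to $n_i$. The link between the flexion axes has direction $\sin\phi_i\,d_i+\cos\phi_i\,\mathsf e_3$, with $0<\phi_i<\pi/2$. The fingertips have any positively curved shape, and hold three faces of a pyramid at

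$$p_i=a\,d_i+H\mathsf e_3,\qquad \nu_i=\cos\psi\,d_i+\sin\psi\,\mathsf e_3,$$

where $0<a<b$ and $0<\psi<\pi/2$. Suppose that $p_i$ is not in the plane of the two flexion axes. Then Assumption 1 holds.

*Condition (a).* The difference of the two flexion twists is a translation along $t_i=\cos\phi_i\,d_i-\sin\phi_i\,\mathsf e_3$. The difference of the abduction twists of fingers $j$ and $k$ is a translation along $d_j+d_k$. The angular velocities $\mathsf e_3,n_j,n_k$ are independent, so it suffices to check these three translations. In the basis $(d_j,d_k,\mathsf e_3)$,

$$\det(t_j,\ t_k,\ d_j+d_k)=\sin(\phi_j+\phi_k)\ne0.$$

*Condition (b).* As a functional of the object twist, $-\sigma_i$ vanishes on the range of $J_i$, and equals $\nu_i\cdot\omega$ on rotations about $p_i$. These properties give

$$-\sigma_i(V)=\frac{\sin\psi}{b-a}\,n_i\cdot V[p_i]+\nu_i\cdot\omega.$$

Suppose $\sum c_i\sigma_i=0$. Evaluation on translations gives $\sum c_in_i=0$, so the $c_i$ are equal. On the unit rotation about the symmetry axis, each $-\sigma_i$ equals $b\sin\psi/(b-a)\neq0$. Hence all $c_i$ vanish.

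*Conditions (c) and (d).* The three normals are independent, which gives (c). Since $S_i=0$, a twist as in (d) has $\omega\times\nu_i=0$ for all $i$. Thus $\omega=0$, and then $v=0$.

The squeezing forces $-k_fd_i$ exert no net wrench, and lie inside the friction cones if the friction coefficient exceeds $\tan\psi$. For large $k_f$, they remain inside after adding forces that balance the weight. With the corresponding constant $u_f$ and almost any $B$, the grasp is admissible. The friction threshold is $1/\sqrt8$ for a regular tetrahedron, and $1/\sqrt2$ for three adjacent faces of a cube.

This example also proves genericity. For revolute fingers, Assumption 2 depends only on the nine oriented joint axes and on $p_i$, $\nu_i$ and $S_i$. These data range over a connected analytic manifold. After clearing the denominators $\det J_{h_i}$, each condition states that an analytic linear map has full rank, and each holds in the example. The data that violate Assumption 2 are therefore contained in a closed set of measure zero. The same argument applies when the $J_i$ are arbitrary matrices.

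### 4.2 A Degenerate Grasp

Assumption 2 cannot simply be dropped. Consider three translating fingers whose encoders read the centers $c_i$ of spherical fingertips of radius $r_f$. Let them hold a ball with center $o$ and radius $R$, at non-collinear points. Assumption 1 holds, and the rolling condition is

$$\dot c_i=\dot o+\frac{R}{R+r_f}\,\omega\times(c_i-o).$$

Any other positive radii with $R'+r_f'=R+r_f$ give exactly the same joint paths, with $\omega'=(R/R')\,\omega$. Angular speed is invariant under similarities, so the conclusion of Theorem 1 fails for this grasp.

## 5. Conclusion

For a three-fingered rolling grasp that satisfies four generic rank conditions, joint trajectories were shown to determine the local hand kinematics, the contact surfaces and the true object motion, up to a similarity. The reconstruction is explicit and robust to measurement errors. It yields a controller that achieves any prescribed accuracy in the true pose along feasible paths, without slip and without a model of the hand or object. It remains open whether a symmetric object can serve for calibration when the other rank conditions hold, and whether the result extends to soft fingertips that resist spin.

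## References

[1] J. Tenhumberg, L. Sievers, B. Bäuml, Self-contained and automatic calibration of a multi-fingered hand using only pairwise contact measurements, arXiv:2311.03957 (2023).

[2] W. Shaw-Cortez, D. Oetomo, C. Manzie, P. Choong, Robust object manipulation for tactile-based blind grasping, arXiv:1709.02924 (2017).

[3] S. Arimoto, M. Yoshida, J.-H. Bae, Modeling of 3-D object manipulation by multi-joint robot fingers under non-holonomic constraints and stable blind grasping, J. Syst. Des. Dyn. 1 (2007) 434–446.

[4] K. Tahara, S. Arimoto, M. Yoshida, Dynamic object manipulation using a virtual frame by a triple soft-fingered robotic hand, in: IEEE Int. Conf. Robot. Autom., 2010.

[5] T. Wimböck, C. Ott, A. Albu-Schäffer, G. Hirzinger, Comparison of object-level grasp controllers for dynamic dexterous manipulation, Int. J. Robot. Res. 31 (2012).

[6] C. C. Cheah, H.-Y. Han, S. Kawamura, S. Arimoto, Grasping and position control for multi-fingered robot hands with uncertain Jacobian matrices, in: IEEE Int. Conf. Robot. Autom., 1998.

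[7] W. Shaw Cortez, D. Oetomo, C. Manzie, P. Choong, Control barrier functions for mechanical systems: theory and application to robotic grasping, arXiv:1903.09816 (2019).

[8] H. Weng, Y. Chen, K. M. Lynch, Compliant in-hand rolling manipulation using tactile sensing, arXiv:2603.04301 (2026).

[9] Z.-H. Yin, B. Huang, Y. Qin, Q. Chen, X. Wang, Rotating without seeing: towards in-hand dexterity through touch, arXiv:2303.10880 (2023).

[10] Belief in hand: purely tactile object reorientation from unknown initial poses, arXiv:2612.39744 (2026).

[11] D. J. Montana, The kinematics of contact and grasp, Int. J. Robot. Res. 7 (3) (1988) 17–32.

[12] Y.-B. Jia, M. Erdmann, Pose and motion from contact, Int. J. Robot. Res. 18 (1999).

[13] A. Bicchi, A. Marigo, D. Prattichizzo, Dexterity through rolling: manipulation of unknown objects, in: IEEE Int. Conf. Robot. Autom., 1999.

[14] S. Haidacher, Contact point and object position from force/torque and position sensors for grasps with a dextrous robotic hand, dissertation, Technische Universität München, 2004.

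[15] D. J. Bennett, J. M. Hollerbach, Autonomous calibration of single-loop closed kinematic chains formed by manipulators with passive endpoint constraints, IEEE Trans. Robot. Autom. 7 (1991).

[16] H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems, Math. Syst. Theory 10 (1977).

[17] S. Ullman, The interpretation of structure from motion, Proc. R. Soc. Lond. B 203 (1979).

[18] D. Philipona, J. K. O'Regan, J.-P. Nadal, Is there something out there? Inferring space from sensorimotor dependencies, Neural Comput. 15 (2003).

[19] R. M. Murray, Z. Li, S. S. Sastry, A Mathematical Introduction to Robotic Manipulation, CRC Press, 1994.

[20] Z. Li, J. Canny, Motion of two rigid bodies with rolling constraint, IEEE Trans. Robot. Autom. 6 (1990).

[21] A. Marigo, A. Bicchi, Rolling bodies with regular surface: controllability theory and applications, IEEE Trans. Autom. Control 45 (2000).

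[22] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.
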